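# A Fubini theorem for fine Young measures in parabolic optimal control

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fine relaxation of distributed controls with values in a compact set uses Young measures in time whose values are Young measures in space. Interchanging the two variables gives a different relaxation, and problems with a nondiffusing state component may need both. We determine which pairs of such measures are generated by one sequence of controls. The criterion is pointwise in space-time. It yields an exact relaxation for a class of degenerate parabolic systems and shows that no convex compactification refines both relaxations. For a finite family of slicings of the domain, the same criterion is valid if and only if products of weakly* convergent functions of the slice labels pass to the limit. For slicings which are linear in some chart and have linearly dependent conormals, no criterion in terms of the pointwise laws exists. For slicings along coordinates, in any number of variables, we give a global representation instead.

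## 1 Introduction

A nonconvex optimal control problem is relaxed by embedding its controls densely into a compact set to which the state and the cost extend continuously, cf. [5, 16]. Consider controls $u:I\times\Omega\to B$, where $I=(0,T)$, $\Omega\subset\mathbb R^d$ is a bounded domain, and $B$ is compact with at least two points. The conventional Young measures $\mathcal Y(I\times\Omega;B)$ accommodate local nonlinearities, but in general not the functional

$$\int_I\varphi\Big(\int_\Omega h(u(t,x))\,dx\Big)dt. \tag{1.1}$$

For such functionals Roubíček [17] introduced the convex metrizable compactification $\mathcal Y(I;\mathcal Y(\Omega;B))$. It regards each snapshot $u(t,\cdot)$ as a Young measure on $\Omega$ and records the statistics of the snapshots.

The two variables enter this construction in a definite order. The opposite order occurs in

$$\int_\Omega\phi\Big(\int_I h(u(t,x))\,dt\Big)dx, \tag{1.2}$$

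which measures an accumulated dose, and more generally when a component of the state does not diffuse. It calls for $\mathcal Y(\Omega;\mathcal Y(I;B))$. A problem containing both (1.1) and (1.2) leads to the following question, which does not seem to have been considered.

*Which pairs in $\mathcal Y(I;\mathcal Y(\Omega;B))\times\mathcal Y(\Omega;\mathcal Y(I;B))$ are generated by one sequence of controls?*

The first measure describes a random function of $x$, and the second a random function of $t$. We show that only their one-point laws matter. These must admit a certain coupling at almost every $(t,x)$, and the correlations along the snapshots and along the histories are otherwise arbitrary.

This locality resembles the characterization of gradient Young measures [13], but it is fragile. For any finite family of slicings of the domain, our criterion is valid exactly when the slicings are independent in the sense of weak convergence (Proposition 1). For linear slicings with dependent conormals, even the full knowledge of the one-point laws does not decide attainability (Proposition 3). This happens when the trajectories of a steady flow are added to the snapshots and the histories. It also happens for coordinate slicings whose labels share a variable, and for coordinate slicings we give a complete global description (Proposition 4).

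The closest earlier work concerns the coupling condition at a single point. For two-valued controls it is the marginal problem of Lorentz [15] and Kellerer [12], see also [7, 18]. For finite $B$ it is the feasibility problem for the "private private" information structures of He, Sandomirskiy and Tamuz [8]. Our separation argument is in the spirit of Strassen [18]. We also use Gowers' box-norm inequality [6], the Aldous–Hoover theorem in the way familiar from limits of graphs and hypergraphs [3, 4], and, for one corollary, the trilinear compensated compactness of Joly, Métivier and Rauch [9].

The notions are introduced in Section 2 and the pointwise criterion is proved in Section 3. It is applied to optimal control in Section 4. Section 5 treats dependent slicings. We do not derive optimality conditions, and we describe the attainable measures for dependent slicings only in the coordinate case.

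## 2 Fine Young measures along slicings

Throughout, $B$ is a compact subset of a Euclidean space, and $z_0\ne z_1$ are two of its points. For a compact metric space $K$, we write $P(K)=\mathrm{rca}_1^+(K)$ for the probability measures on $K$. For a bounded open set $D$, the set $\mathcal Y(D;K)$ of weakly* measurable maps $D\to P(K)$ carries the weak* topology of $L^1(D;C(K))^*$. A measurable $a:D\to K$ is embedded as $\delta(a)=\{\delta_{a(s)}\}_{s\in D}$, and a sequence $a_k$ *generates* $\nu$ if $\delta(a_k)\to\nu$. We use three standard facts, cf. [1, 16].

- **(Y1)** $\mathcal Y(D;K)$ is convex, compact and metrizable, and each of its elements is generated by a sequence.
- **(Y2)** If $a_k$ generates $\nu$ and $\mathrm{dist}(a_k,b_k)\to0$ in measure, then $b_k$ generates $\nu$.
- **(Y3)** If $a_k$ generates $\nu$, if $a_k(s)$ lies in a closed set $C$ for $s\in A_k$, and if $1_{A_k}\to\theta$ weakly*, then $\theta(s)\le\nu_s(C)$ a.e.

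Let $Q\subset\mathbb R^N$ be bounded and open, and let $U_{\rm ad}$ be the set of measurable $u:Q\to B$. A *slicing* of $Q$ is a $C^1$-diffeomorphism
$$(\pi,\sigma):Q\to D\times E,$$
where $D$ and $E$ are bounded open sets of positive dimension and $j=|\det\nabla(\pi,\sigma)|$ lies between two positive constants. Thus $s=\pi(q)$ labels a slice and $e=\sigma(q)$ is the position in it.

Put $K=\mathcal Y(E;B)$ and $\langle\alpha,h\rangle=\int_E\int_Bh(e,z)\,\alpha_e(dz)\,de$. We metrize $K$ by
$$\varrho(\alpha,\beta)=\sum_l2^{-l}|\langle\alpha-\beta,h_l\rangle|,$$
with $\{h_l\}$ dense in the unit ball of $C(\overline E\times B)$. The element of $K$ identically equal to $\delta_{z_0}$ is denoted by $o$.

Each $W\in\mathcal Y(Q;B)$ has slices $W^s=\{W_{(\pi,\sigma)^{-1}(s,e)}\}_{e\in E}\in K$. For $u\in U_{\rm ad}$ we write $u^s=\delta(u)^s$ and
$$\boldsymbol\delta(u)=\{\delta_{u^s}\}_{s\in D}\in\mathcal Y(D;\mathcal Y(E;B)).$$
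Elements of the last space are called *fine Young measures*. For $Q=I\times\Omega$ and $(\pi,\sigma)=(t,x)$, this is the construction of [17].

For $\alpha\in K$, define $\alpha_e$ as the limit of the averages of $\alpha$ over the balls of radius $1/k$ about $e$, and as $\delta_{z_0}$ if there is no limit. This selects a representative of $\alpha$ which is Borel in $(\alpha,e)$. The *local law* of a fine Young measure $\boldsymbol\nu$ at $q\in Q$ is
$$\rho_q=\text{the image of }\boldsymbol\nu_{\pi(q)}\text{ under }\alpha\mapsto\alpha_{\sigma(q)},\qquad \rho_q\in P(P(B)).$$
The barycentres $\bar\nu_q=\int m\,\rho_q(dm)$ form a conventional Young measure. The map $\boldsymbol\nu\mapsto\bar\nu$ is continuous and takes $\boldsymbol\delta(u)$ to $\delta(u)$.

Now consider $n$ slicings, whose objects are distinguished by an index $i$. We need three notions.

A tuple $(\boldsymbol\nu^1,\dots,\boldsymbol\nu^n)$ is **attainable** if there are $u_k\in U_{\rm ad}$ with $\boldsymbol\delta^i(u_k)\to\boldsymbol\nu^i$ for all $i$.

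The slicings are **independent** if, whenever $f_k^i\to f^i$ weakly* in $L^\infty(D_i)$,
$$\prod_i f_k^i\circ\pi_i\to\prod_i f^i\circ\pi_i\quad\text{weakly* in }L^\infty(Q). \tag{2.1}$$

Laws $\rho^1,\dots,\rho^n\in P(P(B))$ are **compatible** if there is a Borel map $\kappa:P(B)^n\to P(B)$ such that, for independent random measures $m_i$ with laws $\rho^i$,
$$\mathbb E\big[\kappa(m_1,\dots,m_n)\,\big|\,m_i\big]=m_i\quad\text{a.s.},\qquad i=1,\dots,n. \tag{2.2}$$

Compatible laws have a common barycentre $\bar\nu=\mathbb E\kappa$. Moreover, (2.2) forces $\kappa=\delta_{z_0}$ a.s. on each event $\{m_i=\delta_{z_0}\}$. Hence
$$\bar\nu(B\setminus\{z_0\})\le\prod_i\big(1-\rho^i(\{\delta_{z_0}\})\big). \tag{2.3}$$

**Lemma 1.** *The convergence (2.1) holds on every open set on which $(\pi_1,\dots,\pi_n)$ is a submersion.*

*Proof.* Locally, $\pi_1,\dots,\pi_n$ can be completed to a system of coordinates. In these coordinates (2.1) is immediate for test functions of product form, and these span a dense subspace of $L^1$. ∎

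**Lemma 2.** *For any slicings and any $W\in\mathcal Y(Q;B)$,*
$$\inf_{u\in U_{\rm ad}}\sum_i\int_{D_i}\varrho_i(u^{i,s},W^{i,s})\,ds=0.$$

*Proof.* Take a Borel map $Z:P(B)\times[0,1]\to B$ such that $Z(m,\xi)$ has law $m$ when $\xi$ is uniformly distributed. Let $\xi_k(q)$ be constant on each cube of a grid of mesh $1/k$, with independent uniform values, and put $u_k(q)=Z(W_q,\xi_k(q))$.

The random variable $\langle u_k^{i,s},h_l^i\rangle$ has mean $\langle W^{i,s},h_l^i\rangle$. Its variance is at most the measure of the set of $(e,e')\in E_i^2$ for which the corresponding points of the slice lie in the same cube. This measure tends to zero. By dominated convergence, the expectation of the sum in the lemma tends to zero. ∎

## 3 Interchanging the order of slicing

**Proposition 1** (Fubini theorem for fine Young measures). *For a finite family of slicings, the following are equivalent.*

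1. *The slicings are independent.*
2. *The local laws of every attainable tuple are compatible at a.a. $q\in Q$.*
3. *A tuple is attainable if and only if its local laws are compatible at a.a. $q\in Q$.*

*Proof.* Obviously 3 implies 2.

*Step 1: 1 implies 2.* Let $\boldsymbol\delta^i(u_k)\to\boldsymbol\nu^i$. Along a subsequence, the maps
$$q\mapsto\big(u_k^{1,\pi_1(q)},\dots,u_k^{n,\pi_n(q)},u_k(q)\big)$$
generate some $\Lambda\in\mathcal Y(Q;K_1\times\dots\times K_n\times B)$. Apply (2.1) to continuous functions of the slices. It shows that, for a.a. $q$, the components $\alpha^1,\dots,\alpha^n$ are independent under $\Lambda_q$, with laws $\boldsymbol\nu^i_{\pi_i(q)}$.

Fix $i$ and omit it from the notation. For $\eta\in C_c(D)$, $\gamma\in C_c(E)$, $\psi\in C(K)$ and $g\in C(B)$,
$$\int_Q\eta(\pi)\gamma(\sigma)\,\psi(u_k^{\pi})\,g(u_k)\,j\,dq=\int_D\eta(s)\,\psi(u_k^s)\,\langle u_k^s,\gamma\otimes g\rangle\,ds .$$
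Passing to the limit and varying $\eta$ and $\gamma$, we obtain
$$\int\psi(\alpha)g(z)\,d\Lambda_q=\int_K\psi(\alpha)\Big(\int_Bg\,d\alpha_{\sigma(q)}\Big)\boldsymbol\nu_{\pi(q)}(d\alpha)$$
for a.a. $q$. By separability, the exceptional set can be taken independent of $\psi$ and $g$.

Thus, under $\Lambda_q$, the conditional law of $z$ given $\alpha^i$ is $m_i:=\alpha^i_{\sigma_i(q)}$. The $m_i$ are independent and have the laws $\rho_q^i$. The conditional law $\kappa$ of $z$ given $(m_1,\dots,m_n)$ then satisfies (2.2).

*Step 2: under 1, compatibility implies attainability.* By (Y1), choose $\alpha_k^i:D_i\to K_i$ generating $\boldsymbol\nu^i$, separately for each $i$. We show that these maps are nearly the slices of a single Young measure on $Q$. Fix $L\in\mathbb N$ and put
$$d_k=\inf_{W\in\mathcal Y(Q;B)}\sum_i\sum_{l\le L}\int_{D_i}\big|\langle\alpha_k^i(s)-W^{i,s},h_l^i\rangle\big|\,ds .$$
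This is the distance from the origin to a convex subset of $\prod_iL^1(D_i;\mathbb R^L)$. By the Hahn–Banach theorem there are measurable $p_k^i:D_i\to[-1,1]^L$ such that, for every $W$,
$$d_k\le\sum_i\sum_{l\le L}\int_{D_i}p^i_{k,l}(s)\,\langle\alpha_k^i(s)-W^{i,s},h_l^i\rangle\,ds .$$
Write $H^i(q,p,z)=j_i(q)\sum_{l\le L}p_l\,h_l^i(\sigma_i(q),z)$. Taking for $W$ the Dirac measures at a measurable pointwise maximizer, we get
$$d_k\le\sum_i\int_{D_i}\sum_{l\le L}p^i_{k,l}\langle\alpha_k^i,h_l^i\rangle\,ds-\int_Q\max_{z\in B}\sum_iH^i\big(q,p_k^i(\pi_i(q)),z\big)\,dq. \tag{3.1}$$

Pass to a subsequence which realizes $\limsup d_k$ and along which each $(\alpha_k^i,p_k^i)$ generates some $\boldsymbol\lambda^i\in\mathcal Y(D_i;K_i\times[-1,1]^L)$. For given $q$, let $(\alpha^i,p^i)$ be independent pairs with laws $\boldsymbol\lambda^i_{\pi_i(q)}$, and put $m_i=\alpha^i_{\sigma_i(q)}$. The law of $m_i$ is $\rho^i_q$.

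By (2.1), the tuple $(p_k^i\circ\pi_i)_i$ generates the product of its marginals. Therefore (3.1) gives
$$\limsup_{k\to\infty}d_k\le\int_Q\mathbb E\Big[\sum_i\int_BH^i(q,p^i,z)\,m_i(dz)-\max_{z\in B}\sum_iH^i(q,p^i,z)\Big]dq. \tag{3.2}$$
Fix $q$ at which the local laws are compatible, with a map $\kappa$. Since $(m_i,p^i)$ is independent of the other $m$'s, (2.2) implies $\mathbb E[\kappa\,|\,m_i,p^i]=m_i$. The expectation in (3.2) thus equals
$$\mathbb E\Big[\int_B\sum_iH^i(q,p^i,z)\,\kappa(dz)-\max_{z\in B}\sum_iH^i(q,p^i,z)\Big]\le0 .$$
No measurability of $\kappa$ with respect to $q$ is needed here. Hence $d_k\to0$ for every $L$.

Letting $L$ grow slowly with $k$, we find $W_k$ with $\sum_i\int_{D_i}\varrho_i(W_k^{i,s},\alpha_k^i(s))\,ds\to0$. By Lemma 2, the $W_k$ can be replaced by controls $u_k$. By (Y2), $\boldsymbol\delta^i(u_k)\to\boldsymbol\nu^i$ for all $i$. Together with Step 1, this proves that 1 implies 3.

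*Step 3: 2 implies 1.* By uniform approximation with step functions, multilinearity and passage to subsequences, it suffices to verify (2.1) for indicator functions $1_{A_k^i}\to\theta_i$. We may assume that $\prod_i1_{A_k^i}\circ\pi_i\to\theta$ weakly*. We may also assume that the analogous limits exist when any of the sets are replaced by their complements.

Let $u_k=z_1$ on $\bigcap_i\pi_i^{-1}(A_k^i)$ and $u_k=z_0$ elsewhere. A subsequence generates an attainable tuple, and $\bar\nu_q(\{z_1\})=\theta(q)$. For $s\notin A_k^i$ we have $u_k^{i,s}=o$, so $\boldsymbol\nu^i_s(\{o\})\ge1-\theta_i(s)$ by (Y3). Now (2.3) yields
$$\theta\le\prod_i\theta_i\circ\pi_i\quad\text{a.e.}$$
The same inequality holds for each of the $2^n$ choices of sets and complements. Both sides sum to $1$ over these choices, so all the inequalities are equalities. ∎

We return to $Q=I\times\Omega$ with the slicings $\pi_1=t$ and $\pi_2=x$. Let
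$$\mathcal F\subset\mathcal Y(I;\mathcal Y(\Omega;B))\times\mathcal Y(\Omega;\mathcal Y(I;B))$$
be the compact set of attainable pairs $(\boldsymbol\nu,\boldsymbol\mu)$. As in [17], $S_p$ denotes the set of measurable maps $\Omega\to B$. Its image $\delta(S_p)$ is a Borel subset of $\mathcal Y(\Omega;B)$.

**Corollary 1** (Time and space).

1. *$(\boldsymbol\nu,\boldsymbol\mu)\in\mathcal F$ if and only if the two local laws are compatible at a.a. $(t,x)$.*
2. *Every $\boldsymbol\nu$ has a partner $\boldsymbol\mu$ with $(\boldsymbol\nu,\boldsymbol\mu)\in\mathcal F$. The partner is unique if and only if $\boldsymbol\nu_t(\delta(S_p))=1$ for a.a. $t$.*
3. *A functional on $U_{\rm ad}$ which extends continuously to both fine spaces extends continuously to $\mathcal Y(I\times\Omega;B)$.*
4. *$\mathcal F$ is not convex, and no convex compactification of $U_{\rm ad}$ is finer than both fine spaces.*

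The measures singled out in assertion 2 are the weak-Young measures of [17]. They are therefore exactly the points at which the interchange of the variables is unambiguous.

*Proof.* Assertion 1 follows from Lemma 1 and Proposition 1.

For 2, let $\rho_q$ be the local law of $\boldsymbol\nu$. The measure $\boldsymbol\mu_x=\delta_{\bar\nu(\cdot,x)}$ is always a partner, with $\kappa(m_1,m_2)=m_1$. We call it the trivial partner. By Fubini's theorem, the condition in 2 says that $\rho_q$ is concentrated on Dirac measures for a.a. $q$. If it holds, (2.2) forces $\kappa=m_1$ a.s. Then $m_2=\mathbb E[m_1|m_2]=\bar\nu_q$ a.s., so every partner is trivial.

If it fails, some rescaled coordinate function $g:B\to[0,1]$ satisfies $c(q):=\int\mathrm{Var}_m(g)\,\rho_q(dm)>0$ on a set of positive measure. Define probability measures
$$\kappa_\pm(m)=\Big(1\pm\Big(g-\int g\,dm\Big)\Big)m,\qquad W_q^\pm=\int\kappa_\pm(m)\,\rho_q(dm).$$
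Then $\int g\,d(W_q^+-W_q^-)=2c(q)$. Put $\boldsymbol\mu_x=\frac12\delta_{W^+(\cdot,x)}+\frac12\delta_{W^-(\cdot,x)}$. Where $W_q^+\ne W_q^-$, condition (2.2) holds with $\kappa(m,W_q^\pm)=\kappa_\pm(m)$. Elsewhere it holds with $\kappa(m_1,m_2)=m_1$. So $\boldsymbol\mu$ is a nontrivial partner.

For 3, the two extensions satisfy $F_1(\boldsymbol\nu)=F_2(\boldsymbol\mu)$ on $\mathcal F$. The trivial partner shows that $F_1(\boldsymbol\nu)$ depends only on $\bar\nu$. This dependence is continuous because $\boldsymbol\nu\mapsto\bar\nu$ is a continuous surjection between compact spaces.

For 4, consider the midpoint of the pairs given by the constant controls $z_0$ and $z_1$. For it, (2.3) would read $\frac12\le\frac14$, so $\mathcal F$ is not convex. A convex compactification finer than both spaces would map continuously and affinely into their product, consistently with the embeddings of $U_{\rm ad}$. Its image would be $\mathcal F$, which is impossible. ∎

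**Remark 1** (Bang-bang controls). For $B=\{0,1\}$, identify $P(B)$ with $[0,1]$. Let $r_1,r_2$ be the nonincreasing quantile functions of two laws on $[0,1]$. Compatibility means that $r_1$ and $r_2$ are the marginals of a function $[0,1]^2\to[0,1]$. By [12], see also [7, 18], this holds if and only if $r_1$ and $r_2$ have the same integral $\theta$ and
$$\int_0^ar_1+\int_0^br_2\le\theta+ab\qquad\text{for all }a,b\in[0,1].$$
Thus $\mathcal F$ is described by these Gale–Ryser inequalities, imposed at a.a. $(t,x)$.

## 4 Application: optimal control of degenerate parabolic systems

Let $\Omega$ be a Lipschitz domain, $A$ a positive definite matrix, and $y_0\in L^2(\Omega)$. We consider a diffusing scalar $y$ coupled to a nondiffusing vector $w$:

$$\left.\begin{array}{ll}
\text{Minimize}&\displaystyle\int_I\varphi\Big(\int_\Omega h(y,u)\,dx\Big)dt+\int_\Omega\phi(w(T,x))\,dx\\[3mm]
\text{subject to}&\partial_ty-\operatorname{div}(A\nabla y)=f(y,w,u),\quad\partial_tw=g(y,w,u)\ \text{ in }I\times\Omega,\\[1mm]
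&y|_{I\times\partial\Omega}=0,\quad y(0)=y_0,\quad w(0)=0,\quad u\in U_{\rm ad}.
\end{array}\right\} \tag{4.1}$$

The function $h$ may be vector-valued. We assume that $\varphi,\phi$ are continuous, and that $f,g,h$ are bounded, continuous, and Lipschitz in the state variables uniformly in the control.

For $y\in L^2(Q)$, $x\in\Omega$ and $\beta\in\mathcal Y(I;B)$, let $w_y(\cdot,x,\beta)$ solve
$$\dot w=\int_Bg(y(t,x),w,z)\,\beta_t(dz),\qquad w(0)=0.$$
Define
$$\bar f(y,\boldsymbol\mu)(t,x)=\iint f\big(y(t,x),w_y(t,x,\beta),z\big)\,\beta_t(dz)\,\boldsymbol\mu_x(d\beta).$$
The relaxed problem is

$$\left.\begin{array}{ll}
\text{Minimize}&\displaystyle\int_I\!\int\varphi\Big(\int_\Omega\!\int_Bh(y,z)\,\alpha_x(dz)\,dx\Big)\boldsymbol\nu_t(d\alpha)\,dt+\int_\Omega\!\int\phi(w_y(T,x,\beta))\,\boldsymbol\mu_x(d\beta)\,dx\\[3mm]
\text{subject to}&\partial_ty-\operatorname{div}(A\nabla y)=\bar f(y,\boldsymbol\mu),\quad y|_{I\times\partial\Omega}=0,\quad y(0)=y_0,\\[1mm]
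&\text{the local laws of }\boldsymbol\nu\text{ and }\boldsymbol\mu\text{ are compatible a.e. in }I\times\Omega.
\end{array}\right\} \tag{4.2}$$

In both problems $y$ is a weak solution in $L^2(I;H_0^1(\Omega))\cap H^1(I;H^{-1}(\Omega))$.

**Proposition 2** (Correctness of the relaxation). *Under these assumptions, (4.2) has a solution and $\min(4.2)=\inf(4.1)$. Its solutions are exactly the cluster points of the pairs $(\boldsymbol\delta^1(u_k),\boldsymbol\delta^2(u_k))$ for infimizing sequences $u_k$ of (4.1).*

*Proof.* Gronwall's inequality gives
$$|w_y-w_{\tilde y}|(t,x,\beta)\le C\int_0^t|y-\tilde y|(\tau,x)\,d\tau. \tag{4.3}$$
Hence $\bar f(\cdot,\boldsymbol\mu)$ is bounded and Lipschitz on $L^2((0,t)\times\Omega)$, uniformly in $t$ and $\boldsymbol\mu$. The contraction principle yields a unique state for each $\boldsymbol\mu$. For $\boldsymbol\mu=\boldsymbol\delta^2(u)$ it is the state of (4.1).

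For fixed $y$ and a.a. $x$, the map $\beta\mapsto w_y(\cdot,x,\beta)\in C(\overline I)$ is continuous, by the Arzelà–Ascoli theorem and uniqueness for the ordinary differential equation. For bounded measurable $\psi$, it follows that
$$(x,\beta)\mapsto\int_I\psi(t,x)\int_Bf(y,w_y,z)\,\beta_t(dz)\,dt$$
is a bounded Carathéodory integrand. So $\bar f(y,\cdot)$ is weakly* continuous.

Let $(\boldsymbol\nu_k,\boldsymbol\mu_k)\to(\boldsymbol\nu,\boldsymbol\mu)$. By the Aubin–Lions lemma, a subsequence of the states $y_k$ converges strongly in $L^2(Q)$ to some $y$. The two properties of $\bar f$ show that $y$ is the state of $\boldsymbol\mu$, so the whole sequence converges. By (4.3) and uniform continuity on bounded sets, $y_k$ can be replaced by $y$ in the cost with an error tending to zero. The resulting integrands are bounded Carathéodory functions of $(t,\alpha)$ and of $(x,\beta)$.

The relaxed cost is thus a continuous extension of the original one. By Corollary 1, the admissible set of (4.2) is precisely the closure of the image of $U_{\rm ad}$ in a compact metrizable space. All assertions follow. ∎

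**Example 1** (Compatibility cannot be omitted). Let $I=\Omega=(0,1)$, $B=\{0,1\}$, $0<\theta\le c<1$, and $\psi(r)=r^2(r-c)^2$. Take $f=u-\theta$, $g=u$, $y_0=0$, and the cost
$$\iint\min(|y|,1)\,dx\,dt+\int_I\psi\Big(\int_\Omega u\,dx\Big)dt+\int_\Omega\psi\Big(\int_Iu\,dt\Big)dx .$$
We claim that the infimum is zero if and only if $\theta\ge c^2$.

Zero relaxed cost means that $\bar\nu_q(\{1\})=\theta$ a.e. and that almost all slices have mean $0$ or $c$. Then $\boldsymbol\nu_t$ and $\boldsymbol\mu_x$ give probability $\theta/c$ to the nonzero slices. By (2.3), $\theta\le(\theta/c)^2$, that is, $\theta\ge c^2$.

Conversely, in both directions take the constant slice $c$ with probability $\theta/c$, and the zero slice otherwise. If $\theta\ge c^2$, then (2.2) holds with $\kappa=c^2/\theta$ when both slices are nonzero and $\kappa=0$ otherwise.

Had we required only that $\boldsymbol\nu$ and $\boldsymbol\mu$ have the same barycentres, the minimum would have been zero for every $\theta\le c$.

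## 5 Some other slicings

For dependent slicings, Proposition 1 leaves open the possibility of a different pointwise condition. We say that attainability is *pointwise* for a family if any two tuples with the same local laws a.e. are both attainable or both unattainable.

Call a family *linear in a chart* if there is an open set $O\subset Q$, identified with a ball by $C^1$-coordinates $\chi$, on which $\pi_i=\Phi_i(L_i\chi)$ with linear surjections $L_i$ and $C^1$-diffeomorphisms $\Phi_i$. The *conormal space* $V_i$ consists of the linear forms vanishing on $\ker L_i$. After shrinking $O$, we may assume that the measures $d\chi$ and $dq$ are comparable. The volume $|O|$ refers to $d\chi$.

**Lemma 3.** *Let $O$ be a ball and let $L_1,\dots,L_n$ be linear surjections with nontrivial kernels. For every $\varepsilon>0$ there is a Borel function $\varsigma:O\to\{-1,1\}$ such that*
$$\Big|\int_O\varsigma(\chi)\prod_if_i(L_i\chi)\,d\chi\Big|\le\varepsilon\qquad\text{for all Borel }f_i\text{ with }|f_i|\le1 .$$

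*Proof.* Choose $0\ne b_i\in\ker L_i$ and put $F=\varsigma1_O$. Replace $\chi$ by $\chi+\sum_i\tau_ib_i$ and average over $\tau\in[0,1]^n$. For fixed $\chi$, the factor $f_i$ does not depend on $\tau_i$. Applying the Cauchy–Schwarz inequality $n$ times, as in [6], we bound the integral by $\int\Gamma(\chi)^{2^{-n}}d\chi$, where
$$\Gamma(\chi)=\int_{[0,1]^{2n}}\prod_{\omega\in\{0,1\}^n}F\Big(\chi+\sum_i\tau_i^{\omega_i}b_i\Big)\,d\tau^0d\tau^1\ge0 .$$
The function $\Gamma$ vanishes outside a fixed bounded set.

Let $\varsigma$ consist of independent fair signs on the cubes of a grid of mesh $1/k$. For a.a. $(\tau^0,\tau^1)$, the $2^n$ points in the product are distinct. For large $k$ they lie in distinct cubes, and the product has expectation zero. Hence $\mathbb E\int\Gamma\,d\chi\to0$, and Hölder's inequality completes the proof. ∎

**Proposition 3** (Failure of locality). *Suppose that the slicings are linear in a chart and that the sum $V_1+\dots+V_n$ is not direct. Then attainability is not pointwise.*

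*Proof.* Choose a minimal subfamily whose sum is not direct, and label it $0,1,\dots,r$, with $r\ge1$. There are nonzero $\ell_i\in V_i$ with
$$\ell_0=\ell_1+\dots+\ell_r,$$
and the sum $V_1+\dots+V_r$ is direct. On $O$, each $\ell_i$ is a function of $\pi_i$ with nonvanishing gradient.

*An attainable tuple.* Put $\eta=1/(2r)$. Let $u_k=z_1$ at those points of $O$ where $k\ell_i\in(0,\eta)+\mathbb Z$ for $i=1,\dots,r$, and let $u_k=z_0$ elsewhere in $Q$. A subsequence generates a tuple $(\boldsymbol\nu^i)$ for the whole family. As $\ell_1,\dots,\ell_r$ are linearly independent,
$$\bar\nu_q=(1-\eta^r)\delta_{z_0}+\eta^r\delta_{z_1}\quad\text{a.e. in }O. \tag{5.1}$$
Wherever $u_k=z_1$, we also have $k\ell_0\in(0,\frac12)+\mathbb Z$. Thus (Y3) gives
$$\boldsymbol\nu_s^i(\{o\})\ge1-\eta\quad(1\le i\le r),\qquad\boldsymbol\nu_s^0(\{o\})\ge\tfrac12 . \tag{5.2}$$
In particular, $\boldsymbol\nu_s^0=\frac12\delta_o+\frac12\boldsymbol\lambda_s$ with a probability measure $\boldsymbol\lambda_s$.

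*A modification with the same local laws.* Take $\varsigma$ from Lemma 3 for $L_0,\dots,L_r$ and $\varepsilon=\frac12\eta^r|O|$, and extend it by $1$ to $Q$. For $s\in D_0$, let $E_s^\pm\subset E_0$ be the part of the slice on which $\varsigma=\pm1$. Let $R_s^\pm\alpha$ equal $\alpha$ on $E_s^\pm$ and $\delta_{z_0}$ elsewhere. Replace $\boldsymbol\nu^0$ by
$$\tilde{\boldsymbol\nu}_s^0=\tfrac12(R_s^+)_\#\boldsymbol\lambda_s+\tfrac12(R_s^-)_\#\boldsymbol\lambda_s ,$$
and keep all the other measures. At almost every point, one summand contributes the local law of $\boldsymbol\lambda$ and the other the Dirac mass at $\delta_{z_0}$. So the local laws are unchanged, and so is (5.1).

*The modified tuple is not attainable.* Suppose that $\tilde u_k$ generates it, and put $g(z)=\min(1,|z-z_0|/|z_1-z_0|)$. By (5.1),
$$\int_Og(\tilde u_k)\,d\chi\to\eta^r|O|. \tag{5.3}$$

Fix $\tau>0$. For $1\le i\le r$, put $A_k^i=\{s;\ \langle\tilde u_k^{i,s},g\rangle\ge\tau\}$. Along a subsequence $1_{A_k^i}\to\theta_i$ weakly*, and $\theta_i\le\eta$ by (Y3) and (5.2). Moreover,
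$$\int_{O\setminus\pi_i^{-1}(A_k^i)}g(\tilde u_k)\,d\chi\le C\tau, \tag{5.4}$$
with $C$ independent of $k$ and $\tau$.

For $\alpha\in K_0$, put $M_s^\pm(\alpha)=\langle\alpha,1_{E_s^\pm}g\rangle$. The bounded Carathéodory integrand $\min(M_s^+,M_s^-)$ vanishes $\tilde{\boldsymbol\nu}_s^0$-a.e. Let $f_k(s)=1$ if $M_s^+(\tilde u_k^{0,s})\ge M_s^-(\tilde u_k^{0,s})$, and $f_k(s)=-1$ otherwise. Then
$$\int_{\{\varsigma\ne f_k\circ\pi_0\}}g(\tilde u_k)\,j_0\,dq=\int_{D_0}\min(M_s^+,M_s^-)(\tilde u_k^{0,s})\,ds\to0. \tag{5.5}$$

Since $0\le g\le1$, the relations (5.3)–(5.5) imply
$$\eta^r|O|\le Cr\tau+\limsup_{k\to\infty}\int_O\frac{1+\varsigma\,(f_k\circ\pi_0)}2\prod_{i=1}^r1_{A_k^i}\circ\pi_i\,d\chi .$$
The map $(\pi_1,\dots,\pi_r)$ is a submersion on $O$. By Lemma 1, the term without $\varsigma$ contributes at most $\frac12\eta^r|O|$. By Lemma 3, the term with $\varsigma$ contributes at most $\frac14\eta^r|O|$. For small $\tau$ this is a contradiction. ∎

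For slicings along coordinates, the missing global condition can be identified. Let $Q=Q_1\times\dots\times Q_M$ with $M\ge2$ bounded open factors, for example time and the individual space directions. Each nonempty proper subset $J\subset\{1,\dots,M\}$ defines a slicing $\pi_J(q)=q_J$, $\sigma_J(q)=q_{J^c}$.

Let $\xi=(\xi_R)$ be independent variables, uniform on $[0,1]$ and indexed by the nonempty subsets $R\subset\{1,\dots,M\}$. For a Borel function $G(q,\xi)$ with values in $B$, define $\boldsymbol\nu^J[G]_{q_J}$ as the law of the random Young measure
$$q_{J^c}\mapsto\mathrm{Law}\big(G(q,\xi)\,\big|\,\xi_R,\ R\subset J\big).$$

**Proposition 4** (All coordinate slicings). *For any collection of coordinate slicings, $(\boldsymbol\nu^J)_J$ is attainable if and only if there is one Borel function $G$ with $\boldsymbol\nu^J=\boldsymbol\nu^J[G]$ for all $J$ in the collection.*

We use the Aldous–Hoover theorem [10, Chap. 7] in the following form. Let $(Y^{\mathbf a})_{\mathbf a\in\mathbb N^M}$ be a random array in a compact metric space. Assume that its law is invariant under separate permutations of each index. Assume also that it is *dissociated*: subarrays whose index sets are disjoint in every coordinate are independent. Then it has the law of $\big(\Phi((\xi_R^{\mathbf a_R})_R)\big)_{\mathbf a}$ for some Borel $\Phi$. Here the $\xi_R^{\mathbf b}$, for $R\ne\emptyset$ and $\mathbf b\in\mathbb N^R$, are independent and uniform on $[0,1]$.

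*Proof of Proposition 4.* Let $x_i^a$, for $i\le M$ and $a\in\mathbb N$, be independent and uniform in $Q_i$, and independent of the $\xi_R^{\mathbf b}$. Put $x^{\mathbf a}=(x_1^{a_1},\dots,x_M^{a_M})$. With a control $u$ and with a function $G$ we associate the arrays $(x^{\mathbf a},Z^{\mathbf a})$, where respectively
$$Z^{\mathbf a}=u(x^{\mathbf a}),\qquad Z^{\mathbf a}=G\big(x^{\mathbf a},(\xi_R^{\mathbf a_R})_R\big).$$

Given $J$, let $\mathbf a(l)$ have the entries $1$ in $J$ and $l$ outside $J$. For $\gamma\in C(\overline Q_J)$ and $h_1,\dots,h_L\in C(\overline Q_{J^c}\times B)$, consider
$$\mathbb E\Big[\gamma\big(x_J^{\mathbf a(1)}\big)\prod_{l=1}^Lh_l\big(x_{J^c}^{\mathbf a(l)},Z^{\mathbf a(l)}\big)\Big]. \tag{5.6}$$
The factors $h_l$ are conditionally independent given the variables indexed within $J$. Up to a normalizing constant, (5.6) is therefore the moment
$$\int_{Q_J}\gamma(s)\int\prod_l\langle\alpha,h_l\rangle\,\boldsymbol\nu_s(d\alpha)\,ds \tag{5.7}$$
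of $\boldsymbol\nu=\boldsymbol\delta^J(u)$ and of $\boldsymbol\nu=\boldsymbol\nu^J[G]$, respectively. By the Stone–Weierstrass theorem, countably many such moments determine the topology of the fine space.

Suppose that $u_k$ generates the tuple. Along a subsequence, the arrays of $u_k$ converge in law in $(\overline Q\times B)^{\mathbb N^M}$. The limit inherits the invariance, the dissociation, and the law of $(x^{\mathbf a})$. Represent it by a function $\Phi$.

Two multi-indices which agree only in the $i$-th place share only the variable $\xi_{\{i\}}$, and yet they have the same $i$-th spatial component. This component is therefore a.s. a function $\phi_i(\xi_{\{i\}})$, uniformly distributed in $Q_i$. By disintegration there is a Borel function $\psi_i$ such that $(x_i,\psi_i(x_i,\xi_{\{i\}}))$ has the same law as $(\phi_i(\xi_{\{i\}}),\xi_{\{i\}})$.

Substitute $\psi_i(x_i,\xi_{\{i\}})$ for $\xi_{\{i\}}$ in the $B$-component of $\Phi$. This gives a function $G$ whose array has the limit law. Since (5.6) passes to the limit, $\boldsymbol\nu^J=\boldsymbol\nu^J[G]$.

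Conversely, let $G$ be given. For each $R$, let $\xi_{R,k}(q_R)$ be constant on the cubes of a grid of mesh $1/k$ in $Q_R$, with all values independent and uniform. Put
$$u_k(q)=G\big(q,(\xi_{R,k}(q_R))_R\big).$$
A moment (5.7) of $\boldsymbol\delta^J(u_k)$ is now a random variable. By (5.6), its mean and its second moment are expectations over one and over two independent finite samples of points $x_i^a$.

With probability tending to $1$, the sampled points of each $Q_i$ lie in different cubes. On this event, the values of the $\xi_{R,k}$ have the same joint law as the corresponding $\xi_R^{\mathbf a_R}$. So each moment converges in mean square to the moment of $\boldsymbol\nu^J[G]$. Along a subsequence, countably many moments converge almost surely, and the tuple is attainable. ∎

Finally, a transported state component suggests slicing $I\times\Omega$ along trajectories. Let $X:I\times\Omega\to\Omega$ be smooth, with each $X(t,\cdot)$ a diffeomorphism of $\Omega$ and $|\det\nabla_xX|$ between two positive constants. Then $(\pi,\sigma)=(X,t)$ is a slicing. Its slices are the trajectories of the velocity $v$ determined by $\partial_tX+(\nabla_xX)v=0$.

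**Corollary 2.**

1. *For coordinate slicings, attainability is pointwise if and only if the sets $J$ are pairwise disjoint.*
2. *If $v$ does not depend on $t$, attainability is not pointwise for the three slicings labelled by $t$, $x$ and $X$.*
3. *If $d=1$ and $X$ is real analytic, attainability is pointwise for these three slicings if and only if*
$$v\,\partial_t\partial_xv-\partial_tv\,\partial_xv\not\equiv0 .$$

*In the pointwise cases of 1 and 3, the criterion is compatibility of the local laws.*

*Proof.* Assertion 1 follows from Lemma 1 and Propositions 1 and 3.

In 2, if $v\equiv0$, the slicings by $x$ and by $X$ have the same slices, and Proposition 3 applies. Otherwise, choose local space coordinates $\chi$ in which $v$ is a constant vector $b$. The three slicings are then linear, with labels $t$, $\chi$ and $\chi-tb$, and Proposition 3 applies again.

For 3 we use the theorem of Joly, Métivier and Rauch [9], see also [2]. It gives (2.1), in the sense of distributions, on any planar open set where three smooth functions $\pi_i$ have pairwise independent gradients and their web has nowhere vanishing Blaschke curvature. For the web $(t,x,X)$, these conditions read $v\ne0$ and $\partial_t\partial_x\log|v|\ne0$.

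If the analytic function in 3 is not identically zero, both conditions hold on an open set of full measure. The products in (2.1) are bounded, so the slicings are independent, and Proposition 1 applies.

If it is identically zero, then either $v\equiv0$, which was treated above, or $v=a(t)b(x)\ne0$ on some rectangle. In the coordinates $\int a\,dt$ and $\int dx/b$, the three slicings are linear, and Proposition 3 applies. ∎
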